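# When Is Lipschitz Robustness Free? Reflections, Minimal Surfaces and a Dimension Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Tightening the Lipschitz bound in constrained training raises the loss, but it need not change any prediction. We ask for which classification problems the minimizer is perfectly accurate under every bound. For two classes and any differentiable convex margin loss, we show that this happens exactly when doubling the minimal adversarial perturbation preserves the input distribution and reverses the signed distance to the class boundary. For uniform inputs on the unit cube, we then identify these labelings as *plaids*: checkerboards of reflection groups, crossed by sufficiently wide stripes. The classification covers all measurable labelings in the plane, all subanalytic labelings in dimension three, and all semialgebraic labelings in any dimension. For subanalytic labelings it fails in every dimension $d\ge4$, where we construct curved examples. The three-dimensional case rests on a rigidity theorem: a nonplanar triply periodic minimal surface cannot have equal inscribed radii on its two sides everywhere.

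## 1 Introduction

A bound on the Lipschitz constant of a model limits how far an adversary can move its output. Krishnan, Al Makdah and Pasqualetti [1] studied training under such a bound, over all Lipschitz maps, and showed that robustness is paid for in loss. In one of their experiments, however, it is not paid for in accuracy. On a pattern of black and white cells in the unit square, test accuracy stays constant under robustification until confidence has fallen all the way to $1/2$ [1, Fig. 2]. We ask which problems exhibit this behavior exactly.

For an input distribution $\mu$ on $\mathbb X\subset\mathbb R^d$, a labeling $y:\mathbb X\to\{-1,1\}$ and a margin loss $\phi$, the two-class training problem is

$$
\inf_{f:\mathbb X\to\mathbb R}\ L(f)=\int_{\mathbb X}\phi\big(y(x)f(x)\big)\,d\mu(x),\qquad\text{s.t. }\ \operatorname{lip}(f)\le\alpha. \tag{1}
$$

A function $f$ is *accurate* if $yf>0$ almost everywhere. We call $y$ *tradeoff-free* if (1) has an accurate minimizer for every $\alpha>0$. Accurate feasible functions are easy to find, since scaling does not change signs. The issue is whether training selects one.

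**Contributions.** Section 2 characterizes the tradeoff-free labelings, with no regularity assumption on the classes. The criterion does not depend on the loss. For uniform inputs, it implies that the smooth hypersurfaces that can occur locally as class boundaries are precisely the austere ones.

Section 3 treats uniform inputs on the cube. We list all tradeoff-free labelings in the planar, three-dimensional subanalytic, and semialgebraic cases. We also find a sharp threshold: a subanalytic tradeoff-free labeling with curved boundary exists if and only if $d\ge4$.

**Related work.** Classification with Lipschitz functions goes back to [2], and its link with Kantorovich–Rubinstein duality is used in [3]. The closest work is that of Béthune et al. [4]. They show that the signed distance gives the best certificates among maximally accurate 1-Lipschitz classifiers. They also relate the strongly constrained limit of training to Kantorovich potentials, and give examples where these have error close to $1/2$. We determine when training returns the signed distance along its entire path. Our criterion uses the classical idea of mass balance along transport rays [5]. For adversarial training, which is a different optimization problem, the displacement of the decision boundary is studied in [6, 7, 8].

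On the geometric side, Nitsche [9] proved that the plane and the helicoid are the only smooth surfaces in $\mathbb R^3$ that bisect every ball centered on them. This condition characterizes boundaries held at temperature $1/2$ by the heat flow [10, 11]. Our condition concerns tangent balls and does not imply that one, as plaids with uneven stripes show. Comparing the inscribed radius of a minimal surface with its curvature is central to Brendle's work [12]. We also use the familiar alternative between bottlenecks and curvature maxima in the theory of reach [13]. To our knowledge, the rigidity theorem and the classification below are new.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $T_\#\mu$ for the pushforward of $\mu$ by $T$, and $r_H$ for the reflection in a hyperplane $H$. Balls are open. A labeling is *subanalytic* or *semialgebraic* if its classes are so after a change on a null set.

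## 2 Lipschitz-constrained training without loss of accuracy

Let $\mathbb X$ be a convex body, and let $\mu$ be a probability measure with a density that is positive a.e. on $\mathbb X$. Let $y$ be measurable, with both classes of positive measure. The loss $\phi:\mathbb R\to[0,\infty)$ is $C^1$, convex and nonincreasing, with $\phi'(0)<0$. This includes the logistic and exponential losses. The squared loss with outputs in $[-1,1]$ corresponds to $\phi(t)=(1-t)_+^2$, because clipping to $[-1,1]$ preserves signs and increases neither this loss nor the Lipschitz constant.

Let $F_\pm$ be the support of the restriction $\mu_\pm$ of $\mu$ to $\{y=\pm1\}$. The class boundary and the signed distance are

$$
\Sigma=F_+\cap F_-,\qquad u=\operatorname{dist}(\cdot,F_-)-\operatorname{dist}(\cdot,F_+).
$$

Every segment from $F_+$ to $F_-$ meets $\Sigma$. Hence $u$ is 1-Lipschitz, $\delta:=|u|=\operatorname{dist}(\cdot,\Sigma)$, and $yu=\delta$ a.e. Almost every $x$ has a unique nearest point $\Pi(x)\in\Sigma$, and $\Pi(x)-x$ is its minimal adversarial perturbation. Doubling this perturbation defines the map

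$$
R(x)=2\Pi(x)-x .
$$

**Theorem 2.1** ***(Reflection criterion).*** *The following are equivalent.*

1. *Accuracy: $y$ is tradeoff-free.*
2. *Optimality of the signed distance: $\mu(\Sigma)=0$, and $\alpha u$ solves (1) for every $\alpha>0$.*
3. *Reflection: $\mu(\Sigma)=0$, $R_\#\mu=\mu$, and $u\circ R=-u$ a.e.*

Condition 3 does not involve $\phi$, so a labeling that is tradeoff-free for one loss is tradeoff-free for all. In that case the curve of optimal loss against robustness studied in [1] is explicit:

$$
J^*(\alpha)=\int\phi(\alpha\delta)\,d\mu .
$$

The proof gives two variants. For the logistic and exponential losses, accuracy on any interval of bounds already implies condition 3. For the squared loss, if condition 3 holds for the restriction of $\mu$ to $\{\delta<r\}$, then training is accurate for all $\alpha\ge1/r$.

The criterion restricts the curvature of $\Sigma$. Following Harvey and Lawson [14], a hypersurface is *austere* if its principal curvatures, counted with multiplicity, are symmetric about zero. This means straight in $\mathbb R^2$ and minimal in $\mathbb R^3$.

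**Corollary 2.2** ***(Local shape of the boundary).*** *If $\mu$ is uniform and $y$ is tradeoff-free, then $\Sigma$ is austere wherever it is a smooth hypersurface in the interior of $\mathbb X$. Conversely, every point of a smooth austere hypersurface has a neighborhood in it that is the class boundary of a tradeoff-free labeling of some convex body with uniform measure.*

As an example, let $\mathbb X$ be the Frobenius unit ball of $n\times n$ matrices, with uniform measure, and let $y=\operatorname{sign}\det$. A random input can be written as $UDV^{\mathsf T}$, where $D$ holds the decreasing singular values and $U,V$ are Haar orthogonal matrices independent of each other and of $D$. The nearest singular matrix is obtained by setting the last singular value to zero. So $R$ replaces $U$ by $U\operatorname{diag}(1,\dots,1,-1)$, which preserves $\mu$ and reverses $u$. The sign of the determinant is therefore learned without error under every Lipschitz bound.

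## 3 Classification on the cube and dimension threshold

From here on, $\mu$ is uniform on $\mathbb X=[0,1]^d$. We extend $y$ and $\Sigma$ to $\mathbb R^d$ by reflecting repeatedly in the faces of the cube. The extensions are $2\mathbb Z^d$-periodic.

A *mirror system* is a locally finite family of hyperplanes that is invariant under reflection in each of its members. These are the wall systems of the discrete reflection groups classified by Coxeter [15]. We call $y$ a *plaid* if $\Sigma$ is the union of the hyperplanes in families $\mathcal A_0,\dots,\mathcal A_m$, with $m\ge0$, such that:

- $\mathcal A_0$ is a nonempty mirror system;
- hyperplanes from different families are orthogonal;
- each $\mathcal A_i$ with $i\ge1$ consists of parallel hyperplanes at mutual distances at least $2r_0$, where $r_0=\sup_x\operatorname{dist}(x,\bigcup\mathcal A_0)$.

By the definition of $\Sigma$, the label switches across every one of these hyperplanes.

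**Theorem 3.1** ***(Classification).*** *Every plaid is tradeoff-free. Conversely, a tradeoff-free labeling of the cube is a plaid in each of the following cases:*

1. *$d\le2$;*
2. *$d=3$ and the labeling is subanalytic;*
3. *$d$ is arbitrary and the labeling is semialgebraic.*

Case 2 covers classes defined by finitely many real-analytic inequalities. Case 3 covers labelings computed by ReLU networks, decision trees and polynomial thresholds.

Case 2 is the hardest, because triply periodic minimal surfaces are serious candidates. The reflection $R$ preserves volume on a whole tube around such a surface. Any obstruction must therefore appear at the far ends of its normal segments. For $p$ on a surface, let $\tau_+(p)$ and $\tau_-(p)$ be the radii of the largest balls, one on each side, that are tangent at $p$ and avoid the surface.

**Theorem 3.2** ***(Two-sided inscribed radii).*** *Let $\Sigma\subset\mathbb R^3$ be a properly embedded triply periodic minimal surface with no planar component. Then $\tau_+(p)\ne\tau_-(p)$ for some $p\in\Sigma$.*

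The helicoid has $\tau_+=\tau_-$ everywhere, so triple periodicity cannot be dropped.

With one more input coordinate, the obstruction can be avoided. Narrow stripes in the new direction cut the normal segments short before they leave the tube.

**Theorem 3.3** ***(Curved boundaries from dimension four).*** *Let $y_1$ label the two sides of the Schwarz P surface in $[0,1]^3$, placed so that the faces of the cube are symmetry planes. For every $d\ge4$ and every sufficiently large integer $N$, the subanalytic labeling*

$$
y(x)=y_1(x_1,x_2,x_3)\,\operatorname{sign}\cos(N\pi x_4)
$$

*of $[0,1]^d$ is tradeoff-free. It is not a plaid.*

Checkerboards illustrate the classification. The labeling $\operatorname{sign}(\cos n\pi x_1\cos n\pi x_2)$, whose border cells have half width, is a plaid. Here $\mu(\delta>t)=(1-2nt)_+^2$, so for the squared loss

$$
J^*(\alpha)=1-\frac{\alpha}{3n}+\frac{\alpha^2}{24n^2},\qquad 0<\alpha\le 2n.
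$$

The loss rises to that of a constant model as $\alpha\to0$, and no prediction changes. The labeling remains a plaid if its horizontal stripes are replaced by wider, uneven ones.

The ordinary $n\times n$ board with $n\ge3$ is not a plaid, because reflection in the faces doubles its border cells in both directions. With the squared loss it is learned without error for $\alpha\ge2n$, but it must lose accuracy at some smaller bound.

## 4 Conclusion

Lipschitz-constrained training is accurate under every bound exactly when the data are symmetric under reflection through the nearest boundary point. Among subanalytic labelings of the cube, this symmetry forces a plaid up to dimension three and permits curved boundaries from dimension four on.

Two questions remain open here. We have not removed the subanalytic hypothesis in dimension three, and we have not classified the curved examples in higher dimensions.

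## 5 Broader impact

Our results concern noiseless population problems, and we make no claim about finite samples or graph discretizations. They do suggest caution with symmetric synthetic benchmarks, where an apparent absence of accuracy cost may come from the symmetry of the data.

## References

[1] V. Krishnan, A. A. Al Makdah, F. Pasqualetti. Lipschitz bounds and provably robust training by Laplacian smoothing. NeurIPS, 2020. arXiv:2006.03712.

[2] U. von Luxburg, O. Bousquet. Distance-based classification with Lipschitz functions. *J. Mach. Learn. Res.* 5, 2004.

[3] M. Serrurier et al. Achieving robustness in classification using optimal transport with hinge regularization. CVPR, 2021.

[4] L. Béthune et al. Pay attention to your loss: understanding misconceptions about 1-Lipschitz neural networks. NeurIPS, 2022. arXiv:2104.05097.

[5] L. C. Evans, W. Gangbo. Differential equations methods for the Monge–Kantorovich mass transfer problem. *Mem. Amer. Math. Soc.* 137, 1999.

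[6] N. García Trillos, R. Murray. Adversarial classification: necessary conditions and geometric flows. *J. Mach. Learn. Res.* 23, 2022.

[7] L. Bungert, T. Laux, K. Stinson. A mean curvature flow arising in adversarial training. *J. Math. Pures Appl.*, 2024.

[8] R. Morris, R. Murray, K. Stinson. On the tradeoff between robustness and geometric accuracy in adversarial training. arXiv:2610.22955, 2026.

[9] J. C. C. Nitsche. Characterizations of the mean curvature and a problem of G. Cimmino. *Analysis* 15, 1995.

[10] R. Magnanini, J. Prajapat, S. Sakaguchi. Stationary isothermic surfaces and uniformly dense domains. *Trans. Amer. Math. Soc.* 358, 2006.

[11] A. Bisterzo, A. Savo. Rigidity of an overdetermined heat equation and minimal helicoids in space-forms. arXiv:2507.08389, 2025.

[12] S. Brendle. Embedded minimal tori in $S^3$ and the Lawson conjecture. *Acta Math.* 211, 2013.

[13] E. Aamari et al. Estimating the reach of a manifold. *Electron. J. Stat.* 13, 2019.

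[14] R. Harvey, H. B. Lawson. Calibrated geometries. *Acta Math.* 148, 1982.

[15] H. S. M. Coxeter. Discrete groups generated by reflections. *Ann. of Math.* 35, 1934.

[16] C. Villani. *Topics in Optimal Transportation.* AMS, 2003.

[17] P. Cannarsa, C. Sinestrari. *Semiconcave Functions, Hamilton–Jacobi Equations, and Optimal Control.* Birkhäuser, 2004.

[18] L. Ambrosio, N. Gigli, G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures.* Birkhäuser, 2008.

[19] J.-D. Boissonnat, A. Lieutier, M. Wintraecken. The reach, metric distortion, geodesic convexity and the variation of tangent spaces. *J. Appl. Comput. Topol.* 3, 2019.

[20] E. Bierstone, P. Milman. Semianalytic and subanalytic sets. *Publ. Math. IHÉS* 67, 1988.

[21] W. Pawłucki. Quasi-regular boundary and Stokes' formula for a subanalytic leaf. In Lecture Notes in Math. 1165, Springer, 1985.

[22] Y. Yomdin, G. Comte. *Tame Geometry with Application in Smooth Analysis.* Springer, 2004.

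[23] U. Dierkes, S. Hildebrandt, F. Sauvigny. *Minimal Surfaces.* Springer, 2010.

## Appendix A. Mathematical preliminaries

**Transport duality.** Let $\sigma^\pm$ be measures of equal finite mass on $\mathbb X$. If $u$ maximizes $\int v\,d(\sigma^+-\sigma^-)$ among 1-Lipschitz $v$, then some coupling of $\sigma^+$ and $\sigma^-$ is concentrated on the pairs with $u(x)-u(x')=|x-x'|$ [16, Theorem 1.14].

**Distance functions.** The distance $\delta$ to a closed set $\Sigma$ is locally semiconcave off $\Sigma$ [17]. Its Hessian there is a measure with nonpositive singular part. The density of the remaining part is a.e. both the pointwise Hessian of $\delta$ and the approximate differential of $\nabla\delta$.

An a.e. injective, a.e. approximately differentiable map that preserves Lebesgue measure has Jacobian $\pm1$ a.e. [18, Lemma 5.5.3].

Suppose every point with $\delta<1$ has a unique nearest point. Then $\Pi$ is continuous on $\{\delta<1\}$, and any $p,q\in\Sigma$ with $|p-q|<2$ are joined in $\Sigma$ by a path of length at most $2\arcsin(|p-q|/2)$ [19, Theorem 1].

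**Subanalytic sets** [20, 21, 22]. Let $\Sigma\subset\mathbb R^d$ be closed, periodic and subanalytic, of pure dimension $d-1$. There is a closed periodic subanalytic set $V\subset\Sigma$, with $\dim V\le d-3$, such that near each point of $\Sigma\setminus V$ one of the following holds:

- $\Sigma$ is an analytic hypersurface, and the point is called *regular*;
- $\Sigma$ is a finite union of $C^1$ hypersurfaces with boundary, called *half-sheets*. Their common boundary $\gamma$ is an analytic $(d-2)$-manifold, and they are analytic and disjoint away from $\gamma$.

The area of $\Sigma$ in a ball of small radius $\epsilon$ is $O(\epsilon^{d-1})$. A bounded part of $V$ is covered by $O(\epsilon^{3-d})$ such balls. We also use the curve selection lemma and the local conic structure of subanalytic sets.

**Minimal surfaces** [23]. A $C^1$ weak solution of the minimal surface equation is analytic. In $\mathbb R^3$, a minimal surface is locally determined by its tangent planes along an analytic curve. Two minimal surfaces cannot meet at an isolated interior point, and they coincide locally if one touches the other from one side. A connected nonplanar minimal surface has only isolated flat points.

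Where the principal curvatures $\pm\kappa$ are nonzero, there are coordinates $(a,b)$ in which

$$
\mathrm I=\kappa^{-1}(da^2+db^2),\qquad \mathrm{II}=da^2-db^2,\qquad (\partial_a^2+\partial_b^2)\log\kappa=-2\kappa. \tag{2}
$$

## Appendix B. Proofs of Theorem 2.1 and Corollary 2.2 (Reflection criterion)

*(i) Conditions 1 and 2 are equivalent.* An accurate feasible $f$ is nonnegative on $F_+$ and nonpositive on $F_-$. It vanishes on $\Sigma$, so $\mu(\Sigma)=0$ and $yf\le\alpha\delta=\alpha yu$ a.e. Hence $L(\alpha u)\le L(f)$. Conversely, $\alpha u$ is accurate when $\mu(\Sigma)=0$.

*(ii) Optimality as a transport problem.* Assume $\mu(\Sigma)=0$. Put $w=-\phi'$ and $\sigma_\alpha^\pm=w(\alpha\delta)\mu_\pm$. By convexity, $\alpha u$ solves (1) if and only if

$$
\int v\,d(\sigma_\alpha^+-\sigma_\alpha^-)\le\int u\,d(\sigma_\alpha^+-\sigma_\alpha^-)\qquad\text{for all 1-Lipschitz }v. \tag{3}
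$$

Under condition 3, we have $R_\#\sigma^+_\alpha=\sigma^-_\alpha$. Also, for $\mu_+$-a.e. $x$,

$$
v(x)-v(Rx)\le2\delta(x)=u(x)-u(Rx).
$$

Integration gives (3), so condition 3 implies condition 2. For the squared loss, this argument only involves the set $\{\delta<1/\alpha\}$.

*(iii) Balance along rays.* Assume condition 2. Testing (3) with constants shows that $\sigma_\alpha^\pm$ have equal mass. By duality, they have a coupling under which $|x-x'|=\delta(x)+\delta(x')$. The segment $[x,x']$ meets $\Sigma$, necessarily at a nearest point of both ends. So the map

$$
\Phi(x)=\Big(\Pi(x),\ \frac{x-\Pi(x)}{u(x)}\Big)
$$

satisfies $\Phi(x)=\Phi(x')$ for almost every coupled pair. Thus $\Phi_\#\sigma_\alpha^+=\Phi_\#\sigma_\alpha^-$.

Fix a Borel set $B$, and let $\rho=\delta_\#(y\mathbf 1_{\{\Phi\in B\}}\mu)$. This is a finite signed measure on $(0,\operatorname{diam}\mathbb X]$, and

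$$
\int w(\alpha t)\,d\rho(t)=0\qquad\text{for all }\alpha>0. \tag{4}
$$

When $w$ is analytic, (4) already follows from its validity on an interval.

*(iv) Removing the loss.* On $[0,\infty)$, the function $w$ is continuous and nonincreasing, with $w(0)>0$. It tends to zero because $\phi\ge0$. So $w(t)=m((t,\infty))$ for a nonzero finite measure $m$ on $(0,\infty)$.

Equation (4) says that the image of $m\otimes\rho$ under $(s,t)\mapsto s/t$ vanishes. Therefore

$$
\int s^{-i\xi}\,dm(s)\int t^{i\xi}\,d\rho(t)=0\qquad(\xi\in\mathbb R).
$$

The first factor is nonzero for small $\xi$. The function $z\mapsto\int t^z\,d\rho$ is holomorphic for $\operatorname{Re}z>0$ and continuous up to the imaginary axis, and it vanishes on an interval of that axis. By Schwarz reflection it vanishes identically. Hence $\rho=0$.

Since $B$ was arbitrary, $(p,n,t)=(\Phi,\delta)$ has the same law under $\mu_+$ and $\mu_-$. Under $\mu_\pm$ we have $x=p\pm tn$ and $Rx=p\mp tn$. Thus $R_\#\mu_\pm=\mu_\mp$. Both identities $u(p\pm tn)=\pm t$ hold a.e. for the common law, so $u\circ R=-u$ a.e. This proves the theorem. ∎

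Under condition 3, $R\circ R$ is the identity a.e. Indeed, $\Pi(x)$ is a nearest point of $Rx$, and $Rx$ has a unique nearest point for a.e. $x$.

*(v) The corollary.* Near a smooth piece of $\Sigma$ with unit normal $\nu$, we have $R(p+t\nu)=p-t\nu$. The volume element is $\prod_i(1-t\kappa_i)\,dt\,dp$, where the $\kappa_i$ are the principal curvatures. So $R$ preserves volume there exactly when this polynomial is even in $t$, that is, when the piece is austere.

Conversely, take an austere hypersurface through $0$, and set

$$
\mathbb X=\{p+t\nu(p):|p|^2+t^2\le\epsilon^2\},\qquad y=\operatorname{sign}t .
$$

The smooth function $|p|^2+t^2$ equals $|x|^2+O(|x|^3)$, so $\mathbb X$ is convex for small $\epsilon$. It is invariant under $R$, and condition 3 holds. ∎

## Appendix C. Proof of Theorem 3.1 (Classification)

*(i) The two-ball property.* The map folding $\mathbb R^d$ onto the cube is 1-Lipschitz and is an isometry on each unit cube of the integer grid. So the extension of $u$ is the signed distance to the extension of $\Sigma$, and a unique nearest point of $x$ lies in the same closed cube as $x$. If $y$ is tradeoff-free, it follows that $R$ preserves Lebesgue measure on $\mathbb R^d$ and reverses $u$ a.e. We deduce:

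> **(T)** If a ball avoids $\Sigma$ and has $p\in\Sigma$ on its boundary, then its image under $x\mapsto2p-x$ avoids $\Sigma$ and carries the opposite label.

To see this, let $x$ be the center. A point $x'$ strictly between $p$ and $x$ has $p$ as its only nearest point. Approximating $x'$ by points where $u\circ R=-u$ gives $u(2p-x')=-u(x')$. Now let $x'\to x$.

*(ii) Plaids are tradeoff-free.* Let $D_H$ be the set of points strictly nearer to $H$ than to any other hyperplane of the plaid. These sets partition $\mathbb R^d$ up to a null set, and $R=r_H$ on $D_H$. We claim that $r_HD_H=D_H$.

If $H\in\mathcal A_0$, then $r_H$ preserves all the families. If $H\in\mathcal A_i$ with $i\ge1$, then $r_H$ preserves each hyperplane outside $\mathcal A_i$. Moreover, any $x\in D_H$ has $\operatorname{dist}(x,H)<r_0$, so $r_Hx$ is farther than $r_0$ from the other members of $\mathcal A_i$. This proves the claim.

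Hence $R$ preserves volume. It reverses $u$, because $[x,Rx]$ crosses only $H$. Finally, $x$ and $Rx$ have the same unique nearest point, which for a.e. $x$ is interior to a cube. So they lie in the same cube, and Theorem 2.1 applies.

In the remaining steps, $y$ is tradeoff-free.

*(iii) Local structure of a subanalytic boundary.* Let $y$ be subanalytic. The nowhere dense set $\Sigma$ disconnects every ball centered on it, so it has pure dimension $d-1$. Its regular part is minimal, by the computation in Appendix B(v).

Consider half-sheets meeting at $q\in\gamma$. The label switches across each of them, so their number is even, say $2k$. In the plane normal to $\gamma$, their tangent rays bound wedges with nonnegative angles summing to $2\pi$.

Let $\beta>0$ and $\beta'$ be the angles on the two sides of one half-sheet, and fix $0<\psi<\min(\beta,\pi)/2$. Let $x\to q$ in the first wedge, along the ray at angle $\psi$ from that half-sheet. The nearest points of $x$ eventually lie on that half-sheet, since any other half-sheet tangent to it lies behind it. By (T), the second wedge contains a ball subtending the angle $2\psi+o(1)$ at $q$. Hence $\beta'\ge\min(\beta,\pi)$. Going around $q$, we find that all the angles equal $\pi/k$.

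This holds along $\gamma$. Opposite half-sheets therefore join into a $C^1$ hypersurface. It is minimal off $\gamma$, hence weakly minimal, hence analytic. So near every point outside $V$, the set $\Sigma$ is a union of analytic minimal *sheets* crossing at equal angles.

In particular, off $V$ the set $\Sigma$ is locally the zero set of an analytic function. Removing $V$ does not disconnect a hypersurface. By analytic continuation:

> **(C)** A hyperplane, or a helicoid when $d=3$, that has an open piece in $\Sigma$ lies entirely in $\Sigma$.

Since $\Sigma$ has locally finite area, the hyperplanes it contains form a locally finite family.

*(iv) Unions of hyperplanes are plaids.* Suppose $\Sigma$ is the union of a locally finite family $\mathcal A$ of hyperplanes. By the equal angles in (iii), $r_HH'\in\mathcal A$ whenever $H,H'\in\mathcal A$ are not parallel.

Suppose $H$ and $H'$ are parallel, and some $K\in\mathcal A$ is neither parallel nor orthogonal to them. Then $K'=r_KH'\in\mathcal A$ is parallel to neither $H$ nor $K$. Hence

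$$
r_HH'=r_{r_HK}(r_HK')\in\mathcal A .
$$

So $r_H$ preserves $\mathcal A$ unless the parallel class of $H$ is unevenly spaced and orthogonal to all other classes. Call these exceptional classes $\mathcal A_1,\dots,\mathcal A_m$. The remaining hyperplanes form a mirror system $\mathcal A_0$.

Put $r_j=\sup\operatorname{dist}(\cdot,\bigcup\mathcal A_j)$, with $r_0=\infty$ if $\mathcal A_0$ is empty. These distance functions depend on mutually orthogonal variables.

For $i\ge1$, let $g_i$ be the smallest gap in $\mathcal A_i$, which exists by periodicity. Some gap of this width is adjacent to a wider one. If $\min_{j\ne i}r_j>g_i/2$, the wider gap contains a ball of diameter greater than $g_i$ that avoids $\Sigma$ and touches the common wall. This contradicts (T). Therefore

$$
\min_{j\ne i}r_j\le g_i/2<r_i .
$$

The smallest $r_j$ is thus $r_0$. So $\mathcal A_0$ is nonempty and $g_i\ge2r_0$, and $y$ is a plaid.

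It remains to show, in each case, that $\Sigma$ is a locally finite union of hyperplanes.

*(v) Measurable labelings in the plane.* The case $d=1$ follows by adding a dummy coordinate, so let $d=2$.

At a.e. $x\notin\Sigma$, the pointwise Hessian of $\delta$ annihilates $\nabla\delta$. Write its other eigenvalue as $a/\delta(x)$. Since $R=x-2\delta\nabla\delta$, the Jacobian identity gives $|1-2a|=1$. For $x'$ near $x$,

$$
\delta(x')+\delta(x)=|u(x')-u(Rx)|\le|x'-Rx|,
$$

with equality at $x'=x$. This gives $a\le1/2$, so $a=0$. The singular part of the Hessian is nonpositive, and hence $\delta$ is locally concave off $\Sigma$.

Every component $\Omega$ of $\mathbb R^2\setminus\Sigma$ is then convex. Indeed, for $x\in\Omega$, the set of $x'$ with $[x,x']\subset\Omega$ is open. It is also closed in $\Omega$, because $\delta\ge\min(\delta(x),\delta(x'))$ on such segments.

Let $v\in\partial\Omega$. Let $\beta\le\pi$ be the angle of the tangent cone at $v$, and let $\ell$ be one of its boundary rays. Take $x$ in the cone, at distance $\epsilon$ from $v$ and at angle $\psi\in(0,\beta/2)$ from $\ell$. Its nearest points $p$ are within $o(\epsilon)$ of its projection on $\ell$, locally uniformly in $\psi$. So the disc supplied by (T) is, up to $o(\epsilon)$, the mirror image in $\ell$ of $B(x,\delta(x))$.

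The mirror images of these points $x$ form a connected set avoiding $\Sigma$. Thus all these discs lie in one component $\Omega'$, of opposite label. Its tangent cone at $v$ borders $\ell$ and has angle at least $\beta$. By symmetry, the angle equals $\beta$. By convexity, $[v,p]$ lies in both boundaries, so these share an initial segment of $\ell$.

Repeating this around $v$, with alternating labels, shows that $\beta=\pi/k$ for an integer $k$, and that $\Sigma$ consists near $v$ of $k$ lines through $v$.

Since $\delta$ is bounded, each component is therefore a strip, a half-strip, a rectangle, or a triangle with angles at least $\pi/6$. If its inradius is $r$, then each side is touched by an inscribed disc of radius $r$, and each point is within $4r$ of the center of such a disc.

By the first property and (T), neighboring components have equal inradius. By the second, the components of a given inradius form a locally finite family. The union of their closures is then open and closed, so it is the whole plane. Hence $\Sigma$ is a locally finite union of lines.

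*(vi) Semialgebraic labelings.* Choose a regular point and an irreducible polynomial $Q$ vanishing on $\Sigma$ near it. Let $S$ be the union of all local sheets on which $Q$ vanishes identically. By (iii), $S$ is a minimal hypersurface without boundary, properly immersed in $\mathbb R^d\setminus V$.

Fix a nonzero polynomial $P$ vanishing on $\Sigma\cap[-2,2]^d$. If $S$ meets $a+[-1,1]^d$ with $a\in2\mathbb Z^d$, then $Q(\cdot+a)$ and $P$ vanish on a common piece of hypersurface. So $Q(\cdot+a)$ divides $P$. All translates of $Q$ have the same top-degree part, so only finitely many distinct translates arise in this way. These vectors $a$ therefore lie in finitely many cosets of

$$
\Lambda=\{a\in2\mathbb Z^d:Q(\cdot+a)=Q\}.
$$

Thus $S/\Lambda$ is relatively compact in $\mathbb R^d/\Lambda$.

As a polynomial, $Q$ is invariant under $W=\operatorname{span}\Lambda$. By irreducibility, $\nabla Q\ne0$ a.e. on $S$, so the normals of $S$ lie in $W^\perp$. Let $Z(x)$ be the orthogonal projection of $x$ onto $W^\perp$. This field is $\Lambda$-periodic, and its tangential divergence on $S$ is $\dim W^\perp-1$.

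Apply the first variation formula on $S/\Lambda$ to $Z$, cut off at distance $\epsilon$ from $V$. The cutoff has gradient $O(1/\epsilon)$ on a set of area $O(\epsilon^2)$. Letting $\epsilon\to0$ gives

$$
(\dim W^\perp-1)\operatorname{area}(S/\Lambda)=0 .
$$

So $W^\perp$ is a line and $S$ is flat. Regular points are dense in $\Sigma$, and (C) completes this case.

*(vii) In dimension three, crossing sheets are flat.* Let $k\ge2$ sheets cross along a curve $\gamma$, and put $\beta=\pi/k$. Place the origin on $\gamma$, with tangent $z=(0,0,1)$. For $j\in\mathbb Z/2k$, put

$$
e_j=(\cos j\beta,\sin j\beta,0),\qquad n_j=(-\sin j\beta,\cos j\beta,0).
$$

After a rotation, the $j$th half-sheet is the part $r\ge0$ of an analytic graph $re_j+sz+h_j(r,s)n_j$, with $h_j=O(r^2+s^2)$. The signed distance to this graph is

$$
D_j(x)=(x\cdot n_j-h_j)\big(1-\tfrac12|\nabla h_j|^2\big)+O(|x|^4),
$$

where $h_j$ is evaluated at $(x\cdot e_j,x\cdot z)$.

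Let $p$ be the point of the $j$th half-sheet with coordinates $(r,0)$, and let $\nu\approx n_j$ be its unit normal. For small $r>0$, the two largest tangent balls at $p$ are stopped by the neighboring half-sheets. Their radii $t_\pm\sim r\tan(\beta/2)$ solve

$$
D_{j\pm1}(p\pm t_\pm\nu)=\mp t_\pm . \tag{5}
$$

Write $h_j(r,0)=a_jr^2+O(r^3)$. Then $\nu=n_j-2a_jr\,e_j+O(r)z+O(r^2)$, and (5) gives

$$
(1+\cos\beta)\,t_\pm=r\sin\beta\pm\big(a_{j\pm1}-(2-\cos\beta)a_j\big)r^2+O(r^3).
$$

By (T), $t_+=t_-$. Hence $a_{j+1}+a_{j-1}=2(2-\cos\beta)a_j$. Choosing $j$ with $|a_j|$ largest shows that all $a_j$ vanish. By minimality, $\partial_s^2h_j(0)=0$ as well. So the curvature vector of $\gamma$ is orthogonal to every $n_j$, and vanishes. The origin was arbitrary, so $\gamma$ is straight.

Let $\vartheta(s)$ be the common angle through which the tangent planes turn along $\gamma$, with $\vartheta(0)=0$. On $r=0$ we now have $h_j=0$, $\partial_rh_j=\tan\vartheta$ and $\partial_r^2h_j=0$. The minimal surface equation makes the cubic part of $h_j$ harmonic. Therefore

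$$
h_j=b\,rs+c\,(r^3-3rs^2)+O(r^4+s^4),\qquad b=\vartheta'(0),\quad c=-\vartheta''(0)/6 .
$$

Now $\nu=(1-\tfrac12b^2r^2)n_j-3cr^2e_j-br\,z+O(r^3)$, and (5) gives

$$
(1+\cos\beta)\,t_\pm=r\sin\beta-\tfrac12(3-\cos\beta)\tan(\beta/2)\,b^2r^3\mp2(1-\cos\beta)\,c\,r^3+O(r^4).
$$

So $c=0$. This holds at every point of $\gamma$, so $\vartheta$ is affine. Each sheet has the tangent planes of a plane or a helicoid along $\gamma$, and is therefore a piece of that surface.

Suppose it is a helicoid. By (C), $\Sigma$ contains the whole helicoid and its infinitely many distinct lattice translates. Every point of space is within a fixed distance of a helicoid. By the monotonicity formula, each translate thus has area at least $\pi$ in one fixed ball. Distinct translates overlap in zero area, which contradicts the locally finite area of $\Sigma$. So the sheets are flat.

*(viii) In dimension three, no curved part remains.* Let $M$ be the closure of the set of regular points with nonzero curvature, and suppose $M\neq\emptyset$. By (vii), $M$ is a smooth embedded minimal surface outside the discrete set $V$.

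Near $v\in M\cap V$, the set $M\setminus\{v\}$ is a finite union of annuli, each with an end converging to $v$. Each such end is conformally a punctured disc. Otherwise, its conformal harmonic parametrization would be constant on a boundary circle. By reflection and conformality its differential would vanish along that circle, and it would be constant.

The parametrization therefore extends over the puncture as a possibly branched minimal disc. At a branch point, the disc would be a multivalued graph with cyclically permuted sheets. This is impossible for an embedded surface, whose sheets are ordered by height. Two of these discs cannot meet only at $v$. Thus $M$ is smooth and properly embedded.

A plane contained in $\Sigma$ could meet $M$ only in the discrete set $V$, so it is disjoint from $M$. If there were such planes, the distance from their union to $M$ would be attained, by periodicity. Then $M$ would lie locally on one side of a tangent plane and be flat there, contrary to its definition.

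Hence $\Sigma=M$. Property (T) gives $\tau_+=\tau_-$ everywhere, contradicting Theorem 3.2. So all regular points are flat, and (C) and (iv) finish the proof. ∎

## Appendix D. Proof of Theorem 3.2 (Two-sided inscribed radii)

Suppose $\tau_+=\tau_-=\tau$. As the cut distance of a smooth periodic surface, $\tau$ is continuous and positive. Rescale so that $\min\tau=1$. Then $\kappa\le1/\tau\le1$, and every point at distance less than 1 from $\Sigma$ has a unique nearest point. We will show that $\{\kappa=1\}$ contains an arc, and that this arc can be neither straight nor curved in the coordinates (2).

*(i) If $\kappa\tau=1$ at a point, then $\nabla\kappa=0$ there.* Write the surface as a graph over its principal axes,

$$
h=\tfrac\kappa2(q_1^2-q_2^2)+O(|q|^3).
$$

The ball of radius $1/\kappa$ above the graph forces $\partial_1^3h(0)=0$. The ball below forces $\partial_2^3h(0)=0$. Up to sign, these are the two components of $\nabla\kappa$.

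*(ii) The set $\{\kappa=1\}$ contains no segment that is straight in the coordinates (2).* On such a segment $\kappa$ is maximal, so $\nabla\kappa=0$. Uniqueness in the Cauchy–Kovalevskaya theorem gives $\kappa=\cosh^{-2}n$, where $n$ is the coordinate distance from the segment. Hence

$$
|\nabla_\Sigma\,\kappa^{-1/2}|^2=1-\kappa .
$$

By analyticity, this holds on the whole component, away from its isolated flat points. The gradient bound prevents $\kappa^{-1/2}$ from blowing up, so there are no flat points. The component is compact in the quotient torus. At a maximum of $\kappa^{-1/2}$ the identity gives $\kappa=1$, so $\kappa\equiv1$. This contradicts (2).

*(iii) If $\tau(p)=1$, each unit ball tangent at $p$ touches $\Sigma$ only at $p$.* Let $q$ be another contact point.

If $|p-q|<2$, then $p$ and $q$ are joined in $\Sigma$ by a path of length at most $2\arcsin(|p-q|/2)$. The only such path avoiding the ball is the great-circle arc. The surface is tangent to the sphere along this arc, so the arc is a line of curvature with $\kappa=1$. Lines of curvature are coordinate lines in (2), which contradicts (ii).

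So the contact set consists of the antipodal points $p,q$. No nearby pair $p',q'\in\Sigma$ has $|p'-q'|<2$. For such a pair, $\Pi$ would map $[p',q']$ to a path from $p'$ to $q'$. But as $(p',q')\to(p,q)$, these paths could accumulate only at $p$ and $q$, which is impossible.

It follows that a neighborhood of $p$, translated by $q-p$, touches a neighborhood of $q$ from one side. The two must coincide. Then every pair $(p',p'+q-p)$ minimizes distance locally, so $q-p$ is normal to $\Sigma$ at every nearby $p'$. This makes the component planar, a contradiction.

In particular $\kappa(p)=1$, since a ball with a single nondegenerate contact can be enlarged.

*(iv) The set $\{\kappa=1\}$ contains an arc.* Place a point with $\tau=1$ at the origin, so that locally $q_3=\tfrac12(q_1^2-q_2^2)+O(|q|^3)$. By (iii), all nearest points of any $x$ close to $(0,0,1)$ are close to $0$.

On the surface near $0$, the function $\tfrac12|q|^2-x_2q_2-x_3q_3$ is uniformly convex in $q_2$. Let $G(q_1;x_2,x_3)$ be its minimum over $q_2$. Then $G$ is analytic, and the nearest points of $x$ correspond to the minimizers of $G-x_1q_1$. With primes denoting derivatives in $q_1$,

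$$
G''(0;0,x_3)=1-x_3 .
$$

By (iii), $G(\cdot\,;0,1)$ has a strict minimum at $0$. By analyticity, $G''(q_1;0,1)>0$ for $0<|q_1|\le\eta$, if $\eta$ is small.

The quantity $\min_{|q_1|\le\eta}G''$ is continuous in $(x_2,x_3)$, vanishes at $(0,1)$, and is strictly decreasing in $x_3$ nearby. So for each small $x_2\ne0$, there is an $x_3$ for which $G$ is convex and $G''(q_1^*)=0$ at some $q_1^*$. Moreover, $x_3\to1$ and $q_1^*\to0$ as $x_2\to0$.

Set $x_1=G'(q_1^*)$. The corresponding point $q^*\in\Sigma$ is a nearest point of $x$, and the squared distance has a degenerate Hessian there. Thus $\kappa(q^*)\tau(q^*)=1$. Also $q^*\ne0$, because $x_2\ne0$.

By (i), the origin is a nonisolated critical point of the analytic function $\kappa$. Curve selection gives an analytic arc of critical points issuing from it. On this arc, $\kappa=1$ and hence $\tau=1$.

*(v) Expansion of the inscribed radius.* Use the coordinates (2). Let $n$ be the signed coordinate distance from a regular piece of the arc, and write $\nabla n=(\cos\theta,\sin\theta)$ and $c=n_{aa}+n_{bb}$. By (ii), we can choose $p$ on the arc with $c\ne0$ and $\theta\notin\frac\pi4\mathbb Z$. Equation (2) gives $\kappa=1-n^2+O(n^3)$. So near $p$,

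$$
\kappa=1-\zeta^2,\qquad \zeta=n+\lambda n^2,
$$

for an analytic function $\lambda$.

Let $P$ lie on the coordinate normal to the arc through $p$, at distance $\epsilon$. Put $k=1/\tau(P)$, so that $\kappa(P)\le k\le1$ and $k=1+O(\epsilon^2)$. Let $\nu$ be the normal used in (2), and put $x=P+\nu(P)/k$. For $X\in\Sigma$, define

$$
g(X)=\tfrac k2|X-x|^2-\tfrac1{2k}.
$$

Then $g\ge0$, and $g$ and $\nabla g$ vanish at $P$. Since $\nabla\kappa(P)\ne0$, step (i) shows that the contact at $P$ is nondegenerate. So $g$ has a second zero. By (iii), this zero tends to $p$ as $\epsilon\to0$.

Near $p$, the Hessian of $g$ on the surface is

$$
\nabla_\Sigma^2g=k\,\mathrm I-\big(1+2kg-|\nabla_\Sigma g|^2\big)^{1/2}\,\mathrm{II}.
$$

Restrict to the coordinate line $P+(\xi,0)$, and put $\rho=\epsilon+|\xi|$. The Christoffel symbols are $O(|\nabla\kappa|)=O(\rho)$. Hence

$$
g_{aa}=\frac{k-\kappa}{\kappa}+O(|g|+\rho|\nabla g|),\qquad g_{ab}=O(\rho|\nabla g|).
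$$

Since $k-\kappa=O(\rho^2)$, Gronwall's inequality gives $|\nabla g|=O(\rho^2|\xi|)$ and $g=O(\rho^2\xi^2)$. Substituting back,

$$
g_{aa}=k-\kappa+O(\rho^4),\qquad g_b=O(\rho^3\xi^2).
$$

Near $p$, the derivative $g_{bb}$ is close to 2. Minimizing over $b$ therefore changes $g$ by only $O(g_b^2)$. Integrating twice in $a$, we obtain

$$
\min_b g=\frac{\xi^2}{2}\Big(k-\kappa-\frac{\kappa_a}{3}\xi-\frac{\kappa_{aa}}{12}\xi^2-\frac{\kappa_{aaa}}{60}\xi^3+O(\rho^4)\Big), \tag{6}
$$

where $\kappa$ and its derivatives are now evaluated at $P$.

The bracket in (6) is nonnegative for all small $\xi\ne0$. It vanishes at the second zero of $g$, which has $\xi\ne0$ by strict convexity in $b$. That zero has $\xi=O(\epsilon)$, because $k\ge\kappa$, $\kappa_a=O(\epsilon)$ and $\kappa_{aa}\to-2\cos^2\theta<0$.

Up to $O(\epsilon^4)$, the number $k$ is thus the local maximum of the cubic subtracted from it in (6). This maximum is attained at $\xi=-2\kappa_a/\kappa_{aa}+O(\epsilon^2)$. Therefore

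$$
k=\kappa-\frac{\kappa_a^2}{3\kappa_{aa}}-\frac{2\kappa_{aaa}\kappa_a^3}{15\kappa_{aa}^3}+O(\epsilon^4).
$$

We substitute

$$
\kappa_a=-2\zeta\zeta_a,\qquad \kappa_{aa}=-2\zeta_a^2-2\zeta\zeta_{aa},\qquad \kappa_{aaa}=-6\zeta_a\zeta_{aa}+O(\epsilon),
$$

and find

$$
\frac1{\tau(P)}=1-\frac{\zeta^2}{3}+\frac{2}{15}\,\frac{\zeta_{aa}}{\zeta_a^2}\,\zeta^3+O(\epsilon^4). \tag{7}
$$

*(vi) Comparing the two sides.* Reversing the normal exchanges $a$ and $b$, so (7) also holds with $\zeta_{bb}/\zeta_b^2$. Since $|\zeta(P)|\sim\epsilon$, we get $\zeta_{aa}/\zeta_a^2=\zeta_{bb}/\zeta_b^2$ at $p$. There $n_{aa}=c\sin^2\theta$ and $n_{bb}=c\cos^2\theta$, so this equality reads

$$
c\tan^2\theta+2\lambda=c\cot^2\theta+2\lambda .
$$

This contradicts $c\ne0$ and $\theta\notin\frac\pi4\mathbb Z$. ∎

## Appendix E. Proof of Theorem 3.3 (Curved boundaries)

*(i) The two factors.* The Schwarz P surface is a nonplanar, properly embedded minimal surface that divides $\mathbb R^3$ into two regions [23]. At a suitable scale, it is invariant under reflection in the planes $x_i\in\mathbb Z$ and meets them orthogonally. These reflections preserve each region.

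Let $\delta_1$ and $R_1$ be its distance function and reflection map. Choose $r>0$ such that $\{\delta_1<r\}$ is a tubular neighborhood. The volume element there is $(1-t^2\kappa^2)\,dt\,dp$, which is even in $t$. So on this tube $R_1$ preserves volume and $\delta_1$, and reverses $y_1$. It keeps almost every point in its cube, as in Appendix C(ii).

The labeling $\operatorname{sign}\cos(N\pi x_4)$ is a plaid. Its distance function satisfies $\delta_2\le1/(2N)$. Its reflection map $R_2$ preserves length and $\delta_2$, and reverses the label. Choose $N$ with $1/(2N)<r$.

*(ii) The product.* The distance to the class boundary of $y$ is $\min(\delta_1,\delta_2)$, and the set $\{\delta_1=\delta_2\}$ is null.

On $\{\delta_1<\delta_2\}$, which lies inside the tube, $R$ applies $R_1$ to the first three coordinates and fixes the rest. On $\{\delta_2<\delta_1\}$, it applies $R_2$ to the fourth coordinate and fixes the rest. In both cases it maps the set to itself, preserves volume, and reverses $u$.

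By Theorem 2.1, $y$ is tradeoff-free. Its boundary contains curved pieces, so it is not a plaid. ∎
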